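# The information in a scree plot: asymptotic equivalence for a noisy matrix with many weak components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of principal components is usually chosen from the singular values of the data. We determine how much these reveal about the signal in an $N\times p$ matrix with Gaussian noise, when $N$ and $p$ are large and comparable. The signal has a fixed number of bounded, well separated components above the detection threshold. Its other components have arbitrary sizes below the threshold, by a margin that may shrink as a small power of $p$, and its rank may be as large as $p^{1-\delta}$. When the noise level is known, we prove that the singular values are asymptotically equivalent, in Le Cam's sense, to independent Gaussian observations: one of each strong signal, and one of each power sum of the weak signals. The equivalence is global and has a polynomial rate. For an unknown noise level in a compact range, a similar result holds with free cumulants in place of power sums. For known noise we deduce the total variation distance between any two configurations of weak signals, and matching minimax bounds for the rank and other spectral sums. The power sum description can fail when the rank is proportional to $p$.

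## 1. Introduction

### 1.1 Overview

A user of principal component analysis must decide how many components are real, and the decision is commonly read from the scree plot. Choi, Taylor and Tibshirani (2017) study this problem in the model $Y=B+\sigma E$, where $B$ has low rank and $E$ is Gaussian noise. They give conditional tests for the rank, intervals for data-dependent signal sizes, and estimators of the rank and of $\sigma$. Behind these procedures lies a more basic question: what can any method learn about the singular values $\Lambda_1\ge\Lambda_2\ge\cdots$ of $B$?

Take $\sigma=1$ and measure the signals by $\theta_j\approx\Lambda_j^2/\sqrt{Np}$. A *strong* signal, with $\theta_j>1$, produces an outlier in the scree plot. A *weak* signal, with $\theta_j<1$, does not (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). One weak signal cannot be detected reliably, but many of them together deform the whole plot.

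In this paper we answer the question when $N\asymp p$, the rank is at most $p^{1-\delta}$, there are $k$ bounded and separated strong signals, and no signal is too close to the threshold. The scree plot then carries asymptotically the same information as an independent Gaussian measurement of each strong signal, together with
$$
y_n=\sum_{j>k}\theta_j^{\,n}+\sqrt{2n}\,\xi_n,\qquad n=1,2,\dots,\qquad \xi_n\ \text{i.i.d. }N(0,1).
$$
Either data set can be simulated from the other, without knowledge of $B$, with total variation error tending to zero. Every decision problem about the singular values of $B$ with bounded loss thus becomes a problem about noisy power sums.

### 1.2 Related work

For a fixed number of weak signals, Onatski, Moreira and Hallin (2013, 2014) showed in the spiked covariance model that the log likelihood ratio converges to a Gaussian process. Johnstone and Onatski (2020) treat one spike in several models, including ours. Their limit is the log likelihood ratio process of the sequence $(y_n)$ above. Dharmawansa, Johnstone and Onatski (2014) prove local asymptotic normality for strong spikes. When the rank grows, the laws involved are in general contiguous neither to pure noise nor to each other, and these results do not apply. We know of no earlier equivalence theorem that allows a growing number of weak signals.

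Several authors use spectral moments for particular tasks. Rao, Mingo, Speicher and Edelman (2008) base inference on their Gaussian approximation. Jung, Chung and Lee (2023) estimate the rank when the weak signals have a common known size. Kong and Valiant (2017) and Thépaut and Verzelen (2021) estimate spectra and Schatten norms. Indistinguishable pairs of spectra are constructed in the latter paper, and for related problems by Yang (2026) and Fanizza, O'Donnell and Wadhwa (2026). Our theorem shows that, in our setting, the outliers and a small number of moments lose nothing for any task. In form it follows Brown and Low (1996) and Nussbaum (1996).

The proof uses the rectangular free cumulants of Benaych-Georges (2009). It also uses the synchronous coupling of eigenvalue diffusions from Bourgade, Erdős, Yau and Yin (2016). Closest in method is Chen and Li (2026), who use this coupling to compare a noisy spectrum with a Gaussian null under a low-degree hypothesis.

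### 1.3 Organization of the paper

Section 2 states the equivalence for a known noise level and applies it to tests and intervals. Section 3 treats rank estimation, and Section 4 an unknown noise level. Section 5 gives a counterexample at proportional rank. Section 6 concludes, and the proofs are in the Appendix.

## 2. A Gaussian Model for the Singular Values

Fix $A>1$, $\delta\in(0,1)$ and an integer $k\ge0$. We observe
$$
Y=B+\sigma E\in\mathbb R^{N\times p},\qquad E_{ij}\ \text{i.i.d. }N(0,1),\qquad p<N\le Ap .
$$
Put $\bar N=N-k$, $\bar p=p-k$ and
$$
s=\sqrt{\bar N\bar p},\qquad \gamma=\sqrt{\bar p/\bar N},\qquad g=\gamma+1/\gamma,\qquad \theta_j=\Lambda_j^2/s .
$$
The parameter set consists of all $(\theta,\sigma^2)$ satisfying the following conditions. Here $\eta>0$ is a small constant depending only on $\delta$, specified in Section A.1.

- **(C1)** $\kappa=\operatorname{rank}(B)\le p^{1-\delta}$ and $1\le\sigma^2\le A$.
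- **(C2)** $\theta_1,\dots,\theta_k$ lie in $[\sigma^2+1/A,\,A]$ and differ pairwise by at least $1/A$.
- **(C3)** $\theta_{k+1}\le(1-p^{-\eta})\sigma^2$.

The weak signals $\theta_{k+1},\dots,\theta_\kappa$ are otherwise arbitrary, and their number is unknown. We write $d_1\ge\dots\ge d_p$ for the singular values of $Y/\sqrt s$, and $x_j=d_j^2$.

### 2.1 Review of asymptotic equivalence

Two experiments with the same parameter set are within *Le Cam distance* $\Delta$ if each can be transformed into the other by a parameter-free randomization, with total variation error at most $\Delta$ at every parameter value (Le Cam, 1986). For losses with values in $[0,1]$, any risk function attainable in one experiment is then attainable in the other to within $\Delta$.

Restricting attention to $d$ costs nothing in minimax problems about $(\theta,\sigma^2)$. Indeed, attaching independent Haar singular vectors to $d$ reproduces the law of $Y/\sqrt s$ for a randomly rotated $B$. Any rule based on $Y$ therefore gives a rule based on $d$ whose maximal risk is no larger.

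### 2.2 The equivalence theorem

For $\theta>t\ge0$ define
$$
\varsigma_t^2(\theta)=\frac{2t\theta^2(2\theta+gt)}{\theta^2-t^2}.
$$
Throughout, $\zeta_i$ and $\xi_n$ denote independent $N(0,1)$ variables.

**Theorem 2.1.** *Let $\sigma=1$ and let $\theta$ range over (C1)–(C3). The experiment of observing $d$ is within Le Cam distance $Cp^{-\eta}$ of the experiment of observing*
$$
X_i=\theta_i+\frac{\varsigma_1(\theta_i)}{\sqrt s}\,\zeta_i\quad(i\le k),\qquad
y_n=\sum_{j>k}\theta_j^{\,n}+\sqrt{2n}\,\xi_n\quad(n\ge1).
\tag{2.1}
$$
*The constant $C$ depends only on $A$, $\delta$ and $k$.*

The harder direction is to simulate the entire scree plot, including its fine spacings, from (2.1). We regard the noise as being added continuously in time and stop just before the end. At that time we choose any configuration that is roughly in the right place and has the right outliers and leading moments. We then add the remaining noise. Lemma 4 shows that this small amount of noise erases every other feature of the choice.

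### 2.3 Hypothesis tests and confidence intervals

Randomization cannot increase total variation. Writing $P_\theta$ for the law of $d$ and $\Phi$ for the normal distribution function, we obtain the following.

**Corollary 2.2.** *In the setting of Theorem 2.1, uniformly over pairs $\theta,\theta'$ with the same strong signals,*
$$
\mathrm{TV}(P_\theta,P_{\theta'})=2\Phi(D/2)-1+O(p^{-\eta}),\qquad
D^2=\sum_{n\ge1}\frac1{2n}\Big(\sum_{j>k}\theta_j^{\,n}-\sum_{j>k}\theta_j'^{\,n}\Big)^2 .
$$

Thus two sequences of weak spectra can be distinguished consistently if and only if $D\to\infty$.

The randomization from $d$ to (2.1) is explicit. Its output gives intervals $X_i\pm\Phi^{-1}(1-\alpha/2)\,\varsigma_1(X_i)/\sqrt s$ whose coverage tends to $1-\alpha$ uniformly over (C1)–(C3). These are intervals for the true signals $\theta_i$, and they need no knowledge of the weak ones.

## 3. Rank Estimation

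Let $\sigma=1$ and fix $I=[\theta_-,\theta_+]$ with $0\le\theta_-<\theta_+<1$. Let $\varphi\not\equiv0$ be continuous and of bounded variation on $I$, with $\varphi(0)=0$ if $\theta_-=0$. We consider
$$
F(B)=\sum_{k<j\le\kappa}\varphi(\theta_j).
$$
For $\varphi\equiv1$ and $\theta_->0$ this is $\kappa-k$. Powers of $\theta$ give the Schatten sums of the weak part of $B$.

Let $\mathcal B_r$ be the set, assumed nonempty, of matrices that satisfy (C2) and have at most $r$ further signals, all in $I$. For $f(x)=\sum_{n\ge1}f_nx^n$ put $\|f\|^2=\sum_n2nf_n^2$, and define
$$
\omega_r(\varphi)=\inf_f\Big\{r\sup_I|\varphi-f|+\|f\|\Big\}.
$$

**Theorem 3.1.** *There is $C=C(A,\delta,k,I,\varphi)$ such that the following hold whenever $C\le r\le p^{1-\delta}-k$.*

*(a) Some estimator satisfies, for all $z\ge1$,*
$$
\sup_{\mathcal B_r}\mathbb P\big(|\hat F-F|>2z\,\omega_r(\varphi)\big)\le2\Phi(-z)+Cp^{-\eta}.
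$$

*(b) Every estimator based on $Y$ satisfies*
$$
\sup_{\mathcal B_r}\mathbb P\big(|\hat F-F|\ge\omega_r(\varphi)/8-C\big)\ge1/3 .
$$

Hence $\omega_r(\varphi)$ is the minimax rate, up to absolute constants, whenever it diverges. By weak compactness it diverges unless $\varphi$ agrees on $I$ with some $f$ of finite norm.

For the rank no such $f$ exists, since $f$ is analytic and $f(0)=0$. On the other hand, the choice $f=1-(1-x)^m$ gives $\omega_r(1)\le r(1-\theta_-)^m+2^m\sqrt{2m}$. So the weak components cannot be counted with bounded error, but they can be counted with error $O(r^{b})$ for some $b<1$.

## 4. Unknown Noise Level

When $\sigma$ is unknown we use coordinates in which the noise acts additively. For $x=(x_1,\dots,x_p)$ define
$$
H(z)=\sum_{j>k}\frac{x_j}{z-x_j}=\sum_{n\ge1}m_nz^{-n},\qquad
\Pi(h)=\Big(1+\frac h{\bar p}\Big)\Big(1+\frac h{\bar N}\Big),\qquad
V(z)=\frac z{\Pi(H(z))}.
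$$
Here $m_n=\sum_{j>k}x_j^n$. Let $Z$ be the inverse of $V$ near infinity, and set
$$
R(v)=H(Z(v))=\sum_{n\ge1}c_nv^{-n},\qquad v_i=V(x_i)\quad(i\le k).
$$
The $c_n$ are $\bar p$ times the rectangular free cumulants. Each equals $m_n$ plus a polynomial in lower moments. For example, $c_1=m_1$ and $c_2=m_2-(1/\bar p+1/\bar N)m_1^2$. We write $c_n(\theta),v_i(\theta)$ for the values at $x=\theta$, and $c_n[d],v_i[d]$ for the values at $x_j=d_j^2$.

**Theorem 4.1.** *Let $(\theta,\sigma^2)$ range over (C1)–(C3), and put $L=\lceil p^{2\eta}\rceil$. The experiment of observing $d$ is within Le Cam distance $Cp^{-\eta}$, with $C=C(A,\delta,k)$, of the experiment of observing*
$$
\begin{aligned}
X_i&=v_i(\theta)+s^{-1/2}\varsigma_{\sigma^2}(\theta_i)\,\zeta_i, && i\le k,\\
y_n&=c_n(\theta)+s\sigma^2\,1_{\{n=1\}}+\sigma^{2n}\sqrt{2n}\,\xi_n, && n\le L .
\end{aligned}
\tag{4.1}
$$

Among the means in (4.1), only that of $y_1$ involves $\sigma$. The sum of squared standardized residuals is a $\chi^2_{k+L}$ pivot. Inverting it gives a joint confidence set for $\sigma$ and all singular values of $B$, with coverage $1-\alpha+O(p^{-\eta})$ over (C1)–(C3).

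## 5. An Additional Example

Theorem 2.1 does not extend to proportional rank. Let $k=0$ and $r=\lfloor\pi_0p\rfloor$, with $\pi_0\in(0,1)$ fixed. Compare $r$ signals of size $\vartheta\in(0,1)$ with $r$ signals of size $\vartheta-1/r$.

Even if the singular vectors are known, the squared distance between the two means of $Y$ is only
$$
rs\big(\sqrt\vartheta-\sqrt{\vartheta-1/r}\big)^2\le\frac{\sqrt A+o(1)}{4\pi_0\vartheta}.
$$
In (2.1) the squared distance is $D^2\to\frac12(1-\vartheta^2)^{-2}$, which is larger when $\vartheta$ is close to one. The two total variation distances then differ by a constant, so the Le Cam distance does not tend to zero.

## 6. Conclusions

Under (C1)–(C3), inference about the singular values of a noisy matrix reduces to an explicit Gaussian sequence model. The results are asymptotic, and we have not tried to optimize the small exponent $\eta$.

Signals at the threshold, tied or unbounded strong signals, and non-Gaussian noise are not covered. At proportional rank we expect a Gaussian description whose covariance depends on the signal spectrum, but we have not proved this.

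## Appendix

### A.1 Notation and standard facts

Decreasing $\delta$ weakens (C1), so we assume $\delta\le1/10$. We also take $p$ large. Put
$$
T=\sigma^2,\qquad \varepsilon=p^{-\delta/3},\qquad K=\lfloor\varepsilon^{-a}\rfloor,\qquad \tau=K^{-1/20},\qquad \eta=a\delta/400,
$$
where $a>0$ is a small absolute constant. Then $L\le K^{1/60}$ and $K^{-1/40}\le p^{-\eta}$. Constants $C$ may depend on $A,\delta,k,a$.

We write $O_*(x)$ for a quantity bounded by $CK^bx$, where $b$ is absolute and does not depend on $a$. A quantity is *negligible* if it is $O_*(\varepsilon^{b'})$ for some $b'>0$ of the same kind. A random quantity is negligible if this holds outside an event of negligible probability, uniformly in the parameter. Only finitely many exponents $b,b'$ occur. We fix $a$ so small that every negligible quantity below is $O(1/K)$.

**The singular value process.** Let $W_t$ be an $N\times p$ matrix of standard Brownian motions, and let $d(t)$ be the singular values of $(B+W_t)/\sqrt s$. The data are $d(T)$. This is a Markov process. Its transition kernel $\mathsf P_t(d,\cdot)$ is the law of the singular values of $\operatorname{diag}(d)+\sqrt{t/s}\,E$.

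Started in $\mathcal W=\{d_1>\dots>d_p>0\}$, the process stays there and is the unique strong solution of
$$
\mathrm dd_j=\frac{\mathrm d\beta_j}{\sqrt s}+\frac1{2s}\Big[\frac{N-p}{d_j}+\sum_{l\ne j}\Big(\frac1{d_j-d_l}+\frac1{d_j+d_l}\Big)\Big]\mathrm dt
\tag{A.1}
$$
(Bru, 1989, 1991). With $\partial_j=\partial/\partial x_j$, the drift and covariation rate of spectral functions are
$$
\mathcal Af=\frac1s\sum_j\Big[2x_j\partial_j^2f+\Big(N+\sum_{l\ne j}\frac{x_j+x_l}{x_j-x_l}\Big)\partial_jf\Big],\qquad
\Gamma(f,\tilde f)=\frac4s\sum_jx_j\,\partial_jf\,\partial_j\tilde f .
$$
For smooth functions of the matrix, these formulas extend by continuity to tied and zero singular values.

**The Marčenko–Pastur law.** Let $q_\pm=\sqrt{t(g\pm2)}$. Let $\mu_t$ have density $\sqrt{(q_+^2-x)(x-q_-^2)}/(2\pi\gamma tx)$ on $[q_-^2,q_+^2]$, and let $\mu_0$ be the point mass at zero. Put
$$
J_t(u)=u+gt+t^2/u=(u+\gamma t)(u+t/\gamma)/u .
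$$
For $|u|>t$,
$$
\int\frac{\mu_t(\mathrm dx)}{J_t(u)-x}=\frac1{u+\gamma t},\qquad
\int\frac{x\,\mu_t(\mathrm dx)}{J_t(u)-x}=\frac t{\gamma u}.
\tag{A.2}
$$
We also have
$$
J_t(u)-J_t(u')=(u-u')\big(1-t^2/(uu')\big).
\tag{A.3}
$$
For $t\in[1/2,A]$, the density of $\sqrt x$ under $\mu_t$ at a point $y\in(q_-,q_+)$ is at least
$$
C^{-1}\operatorname{dist}(y,\{q_-,q_+\})^{1/2}.
\tag{A.4}
$$
By scaling, its quantile function is Hölder continuous with exponent $2/3$, uniformly in $t\le A$.

Define a reference configuration $q(t)$ as follows. For $i\le k$, $q_i(t)^2=J_t(\theta_i)$. For $j>k$, $q_j(t)^2$ is the upper $(j-k-\frac12)/\bar p$ quantile of $\mu_t$.

**Gaussian facts.** We use the following known results.

- **(G1)** For a Wishart matrix with $\bar p\le\bar N\le C\bar p$, the expected spectral distribution is within Kolmogorov distance $Cp^{-1/10}$ of the Marčenko–Pastur law. Götze and Tikhomirov (2010) prove the stronger rate $p^{-1/2}$.
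- **(G2)** For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt m+y)$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001).
- **(G3)** Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. This is the Sudakov–Fernique inequality; see Vitale (2000).
- **(G4)** Two product Gaussian laws are within total variation $C(\|e\|_2+\|e'\|_2)$, where $e$ lists the standardized differences of their means and $e'$ the relative differences of their standard deviations.

### A.2 Lemma 1 and Proof

Let $\rho\in[1/2,T]$ and $0\le t\le\rho$. We call $d$ *$(t,\rho)$-regular* if
$$
\max_{i\le k}|d_i-q_i|\le5\varepsilon,\qquad
\frac1p\sum_{j>k}|d_j-q_j|\le5\varepsilon,\qquad
q_--5\varepsilon\le d_j\le\sqrt{J_t(\rho)}+5\varepsilon\quad(j>k).
$$
By (C2) and (A.3), the $k$ outliers of a regular configuration are separated from each other and from the rest. Hence $c_n$ and $v_i$ are smooth functions of the matrix near it.

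**Lemma 1.** *Let $\rho\in[1/2,T]$ and $\rho\ge\theta_{k+1}$. With probability $1-O(1/p)$, $d(t)$ is $(t,\rho)$-regular for all $t\le\rho$, and $\|d(t)-q(t)\|_\infty\le\varepsilon$ for all $t\in[\rho,T]$.*

*Proof.* We prove the bounds at a fixed $t$, with error $Cp^{-\delta/2}$ and failure probability $O(p^{-5})$. A time grid of mesh $p^{-3}$ and the Brownian maximal inequality then give the lemma. For $t>\rho$ we replace $\rho$ by $t$, noting that $J_t(t)=q_+^2$.

Take $B$ diagonal. Let $M=(B+W_t)/\sqrt s$, and let $M_{22}$ be its lower right $\bar N\times\bar p$ block.

*The bulk.* Changing one row of a matrix moves its spectral distribution function by $O(1/p)$. By (G1) and the bounded differences inequality, the squared singular values of the noise part of $M_{22}$ are within Kolmogorov distance $Cp^{-1/10}$ of $\mu_t$. By Hölder continuity and (G2), its singular values are within $Cp^{-1/15}$ of $q_{k+1},\dots,q_p$.

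Both $M$ and $M_{22}$ differ from this block, padded with zeros if necessary, by matrices of rank $O(p^{1-\delta})$. Weyl's inequalities give $|d_j-q_j|\le Cp^{-2\delta/3}$, except for $O(p^{1-\delta})$ indices at either end, and likewise for $M_{22}$. By monotonicity it remains to bound $d_p$ from below and $d_{k+1}$ from above, and to locate the outliers.

*The edges.* Deleting the $\kappa$ signal rows and applying (G2) gives $d_p\ge q_--Cp^{-\delta/2}$. This bound is trivial if $N-\kappa<p$.

Let $M'$ be $M$ with the strong signals subtracted. Then $d_{k+1}$ and $\|M_{22}\|$ are at most $\|M'\|$. In the variational formula for $\|M'\|$, (G3) lets us replace $u^\top W_tv$ by $\sqrt t\,(u^\top G+v^\top G')$, with $G,G'$ independent standard Gaussian vectors. Let $\alpha,\beta$ be the lengths of the projections of the unit vectors $u,v$ on the weak signal spaces. We get
$$
\mathbb E\|M'\|\le\max_{\alpha,\beta\in[0,1]}\Big\{\sqrt\rho\,\alpha\beta+\sqrt{(t/\gamma)(1-\alpha^2)}+\sqrt{\gamma t(1-\beta^2)}\Big\}+Cp^{-\delta/2}.
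$$
For $h>0$, the three terms in braces are at most
$$
\tfrac12\big(h\alpha^2+\rho\beta^2/h\big),\qquad
\tfrac12\big(h(1-\alpha^2)+t/(\gamma h)\big),\qquad
\tfrac12\big(\rho(1-\beta^2)/h+\gamma th/\rho\big).
$$
The minimum of their sum over $h$ is $\sqrt{J_t(\rho)}$. Gaussian concentration of the norm gives the required bound.

*The outliers.* Let $u\in[T+1/(2A),2A]$ and $\lambda=\sqrt{J_t(u)}$, so that $\lambda$ exceeds $\|M_{22}\|$ by a constant. The number of singular values of $M$ above $\lambda$ is the number of negative eigenvalues of $\begin{pmatrix}\lambda&-M\\-M^\top&\lambda\end{pmatrix}$. It is therefore the number of negative eigenvalues of the $2k\times2k$ Schur complement on the strong coordinates.

Given $M_{22}$, the random parts of this complement are Gaussian linear, bilinear and quadratic forms, each within $p^{-1/3}$ of its mean. By (A.2) and the bulk estimate, the complement is within $Cp^{-\delta/2}$ of
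$$
\bigoplus_{i\le k}\begin{pmatrix}\lambda u/(u+\gamma t)&-\sqrt{\theta_i}\\-\sqrt{\theta_i}&\lambda u/(u+t/\gamma)\end{pmatrix}.
$$
The $i$th block has positive bounded trace and determinant $u-\theta_i$. Taking $u=\theta_i\pm C'p^{-\delta/2}$ with $C'$ large gives $|d_i-q_i|\le Cp^{-\delta/2}$. ∎

### A.3 Lemma 2 and Proof

Put $b_n(t)=t^n1_{\{n\text{ even}\}}-\sum_{i\le k}(t^2/\theta_i)^n$. Let $U_n$ be the Chebyshev polynomials of the second kind.

**Lemma 2.** *At a $(t,\rho)$-regular configuration, for $n,n'\le K$ and $i,i'\le k$,*
$$
\begin{aligned}
\mathcal Ac_n&=s1_{\{n=1\}}+b_n'(t)+O_*(\rho^n\varepsilon), &\qquad \mathcal Av_i&=O_*(1/p),\\
\Gamma(c_n,c_{n'})&=4n^2t^{2n-1}1_{\{n=n'\}}+O_*(\rho^{n+n'}\varepsilon), & \Gamma(v_i,c_n)&=O_*(\rho^n/p),\\
s\,\Gamma(v_i,v_{i'})&=\partial_t\varsigma_t^2(\theta_i)1_{\{i=i'\}}+O_*(\varepsilon).
\end{aligned}
$$
*If $t=\rho$ and $\|d-q(t)\|_\infty\le5\varepsilon$, then with $u_j=(q_j^2-gt)/(2t)$,*
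$$
\frac{\partial c_n}{\partial d_j}=2nt^{n-1}q_jU_{n-1}(u_j)+O_*(t^n\varepsilon)\qquad(j>k),
\tag{A.5}
$$
$$
\frac{\partial v_i}{\partial d_i}=\frac{2q_i}{J_t'(\theta_i)}+O_*(\varepsilon),\qquad
\frac{\partial v_i}{\partial d_j}=O_*(1/p)\quad(j\ne i).
\tag{A.6}
$$

*Proof. Continuation of $Z$.* Let $|u|\ge\rho(1+\frac1{4K})$ and $z=J_t(u)$. Every point of $[q_-^2,J_t(\rho)]$ has the form $J_t(u')$ with $t\le|u'|\le\rho$. By (A.3), $z$ is at distance at least $|u|/(25K^2)$ from this interval. Regularity and (A.2) give
$$
G(z):=\frac1{\bar p}\sum_{j>k}\frac1{z-x_j}=\frac1{u+\gamma t}+O_*(\varepsilon/|u|^2).
$$
Since $1/V=G\,(1-\gamma^2+\gamma^2zG)$ and $|1+\gamma t/u|\ge1/(5K)$, it follows that
$$
V(J_t(u))=u+O_*(\varepsilon).
\tag{A.7}
$$
For $|v|\ge\rho(1+\frac1{2K})$, Rouché's theorem gives exactly one solution $u$ of $V(J_t(u))=v$ within $\rho/(4K)$ of $v$. Thus $Z$ continues analytically to this region. On the circle $\mathcal C=\{|v|=\rho(1+1/K)\}$,
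$$
Z=J_t(v)+O_*(\varepsilon),\qquad Z'=O_*(1),\qquad (Z-x_j)^{-1}=O_*(1)\quad(j>k).
$$
For $n\le K$, the Laurent coefficient of $v^{-n}$ in a function is at most $e\rho^n$ times its supremum on $\mathcal C$.

*Exact identities.* Let $S(v)=\sum_nc_nv^{-n}/n$ and $j>k$. Differentiate the relations $R=H(Z)$ and $Z=v\Pi(R)$, first in $x_j$ and then in $v$. For large $|v|$,
$$
(1-vH'\Pi')\,\partial_jR=\frac Z{(Z-x_j)^2},\qquad (1-vH'\Pi')\,Z'=\frac Zv .
$$
Hence $\partial_jR=vZ'/(Z-x_j)^2$. Since $R=-vS'$,
$$
\partial_jS=\frac1{Z-x_j},\qquad \partial_jZ=\frac{v^2\Pi'(R)Z'}{(Z-x_j)^2}.
\tag{A.8}
$$
The last expression is $O_*(1/p)$ on $\mathcal C$, because $\Pi'(h)=(\bar N+\bar p+2h)/s^2$.

Let $Q(z,z')=s^{-1}\sum_{j>k}x_j/((z-x_j)(z'-x_j))$. We symmetrize over pairs $j,l>k$, and use $\frac{x_j+x_i}{x_j-x_i}=-1-\frac{2x_j}{x_i-x_j}$ for $i\le k$. Since $(\bar N+H)(\bar p+H)/(sz)=s/V$, this gives
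$$
\frac1s\sum_{j>k}\Big(N+\sum_{l\ne j}\frac{x_j+x_l}{x_j-x_l}\Big)\frac1{z-x_j}
=\frac s{V(z)}-Q(z,z)-2\sum_{i\le k}Q(z,x_i).
\tag{A.9}
$$

*The cumulants.* By (A.8) and (A.9), continued to $\mathcal C$,
$$
\mathcal AS=\frac sv+Q(Z,Z)-2\sum_{i\le k}Q(Z,x_i)+O_*(1/p),\qquad
\Gamma(S(v),S(v'))=4Q(Z(v),Z(v')).
$$
The only large term, $s/v$, does not depend on the configuration. By regularity, (A.2) and (A.3),
$$
Q(Z(v),Z(v'))=\frac t{vv'-t^2}+O_*(\varepsilon),\qquad
Q(Z(v),x_i)=\frac t{v\theta_i-t^2}+O_*(\varepsilon).
$$
Taking Laurent coefficients gives the formulas for $\mathcal Ac_n$ and $\Gamma(c_n,c_{n'})$. Formula (A.5) follows from (A.8) and the expansion $(J_t(v)-q_j^2)^{-1}=\sum_nt^{n-1}U_{n-1}(u_j)v^{-n}$.

*The outliers.* The drift of $x_i$ is $s\Pi'(H(x_i))+O(1/p)$. For $j>k$ and fixed $z$ near $x_i$,
$$
\partial_jV(z)=V^2\,\Pi'(H)\,\frac{\partial}{\partial z}\frac1{z-x_j}=O_*(1/p).
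$$
Differentiating (A.9) in $z$ shows that the first order terms of $\mathcal Av_i$ with $j>k$ sum to $-s\Pi'(H)V'+O_*(1/p)$. This cancels the contribution of the drift of $x_i$. The second order terms sum to $O_*(1/p)$.

By (A.7) and Cauchy's estimate, $V'(x_i)=1/J_t'(\theta_i)+O_*(\varepsilon)$, which proves (A.6). The remaining covariations follow from these derivatives, the bound $\partial_jc_n=O_*(\rho^n)$, and the identity $\partial_t\varsigma_t^2(\theta)=4J_t(\theta)/J_t'(\theta)^2$. ∎

### A.4 Lemma 3 and Proof

**Lemma 3.** *Let $\rho\in[1/2,T]$ and $\rho\ge\theta_{k+1}$. One can couple $d(\rho)$ with independent standard normal variables $\xi_1,\dots,\xi_K,\zeta_1,\dots,\zeta_k$ so that*
$$
\begin{aligned}
c_n[d(\rho)]&=c_n(\theta)+s\rho1_{\{n=1\}}+b_n(\rho)+\rho^n\sqrt{2n}\,(\xi_n+e_n),\\
v_i[d(\rho)]&=v_i(\theta)+s^{-1/2}\varsigma_\rho(\theta_i)\,(\zeta_i+e_i'),
\end{aligned}
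$$
*where $\max_n|e_n|$ and $\max_i|e_i'|$ are negligible.*

*Proof.* Stop the process when it first ceases to be $(t,\rho)$-regular. By Lemma 1 this happens before time $\rho$ with probability $O(1/p)$. Itô's formula and Lemma 2 give the stated deterministic terms, with negligible standardized errors.

Divide the stopped martingale parts by $\rho^n\sqrt{2n}$ and $s^{-1/2}\varsigma_\rho(\theta_i)$ respectively, and let $\mathsf M$ be the resulting vector at time $\rho$. By Lemma 2 there is a negligible deterministic $h$ such that $\langle\mathsf M\rangle\preceq(1+h)I$ always, and $\langle\mathsf M\rangle\succeq(1-h)I$ if the process was not stopped.

Given the path, draw $\mathsf M'\sim N(0,(1+h)I-\langle\mathsf M\rangle)$. The exponential martingale is bounded, so
$$
\mathbb E\exp\big(\mathrm iu^\top\mathsf M+\tfrac12u^\top\langle\mathsf M\rangle u\big)=1 .
$$
Therefore $\mathsf M+\mathsf M'$ is exactly $N(0,(1+h)I)$. Take $(\xi,\zeta)=(\mathsf M+\mathsf M')/\sqrt{1+h}$. By Markov's inequality this differs negligibly from $\mathsf M$. ∎

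### A.5 Lemma 4 and Proof

Let $t_1=T-2\tau$. Since $\tau\le L^{-3}$, condition (C3) gives $\theta_{k+1}\le(1-p^{-\eta}/2)\,t_1$.

**Lemma 4.** *Let $d,d'\in\mathcal W$ be within $3\varepsilon$ of $q(t_1)$ in the supremum norm. Suppose that*
$$
|c_n[d]-c_n[d']|\le\chi t_1^n\quad(n\le K),\qquad
\sqrt s\,|v_i[d]-v_i[d']|\le\chi\quad(i\le k).
$$
*Then $\mathrm{TV}\big(\mathsf P_{2\tau}(d,\cdot),\mathsf P_{2\tau}(d',\cdot)\big)$ is at most $O_*(\chi)$ plus a negligible term.*

*Proof. Step 1: coupling.* From time $t_1$, solve (A.1) starting from $d$ and from $d'$, with the same Brownian motions. The difference $w=d(t)-d'(t)$ satisfies
$$
2s\,\dot w_j=-\frac{N-p}{d_jd_j'}\,w_j-\sum_{l\ne j}\big[a^-_{jl}(w_j-w_l)+a^+_{jl}(w_j+w_l)\big],\qquad
a^\pm_{jl}=\frac1{(d_j\pm d_l)(d_j'\pm d_l')}>0 .
$$
Hence $\|w\|_\infty$ is nonincreasing, and
$$
\frac{\mathrm d}{\mathrm dt}\|w\|_2^2\le-\frac1s\sum_{j<l}a^-_{jl}(w_j-w_l)^2 .
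\tag{A.10}
$$
Drive a third solution by the same Brownian motions, starting it from an independent copy of the true process at time $t_1$. By Lemma 1 it stays within $\varepsilon$ of $q(t)$ with probability $1-O(1/p)$. By contraction in the supremum norm, $d(t)$ and $d'(t)$ then stay within $5\varepsilon$ of $q(t)$ on $[t_1,T]$. We stop both if either leaves this tube.

*Step 2: the statistics remain matched.* Let $\Delta_n(t)=c_n[d(t)]-c_n[d'(t)]$. By Lemma 2 and (A.5), the leading terms of the drifts and of the diffusion coefficients cancel in $\Delta_n$. So the process $\int_{t_1}^tu^{-n}\,\mathrm d\Delta_n(u)$ has drift $O_*(\varepsilon)$ and quadratic variation $O_*(\varepsilon^2)$. By Doob's inequality its supremum is negligible. Integration by parts bounds $|\Delta_n(t)-\Delta_n(t_1)|$ by $2t^n$ times this supremum.

The same argument applies to $\sqrt s\,v_i$, using (A.6). Thus, outside an event of negligible probability, the two displayed hypotheses hold at every $t\in[t_1,T]$, with $t$ in place of $t_1$ and with $\chi'$ in place of $\chi$, where $\chi'-\chi$ is negligible.

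Now integrate (A.5) and (A.6) along the segment from $d'(t)$ to $d(t)$, which lies in the tube. For $n\le K$ and $i\le k$ we obtain
$$
\Big|\sum_{l>k}2q_lU_{n-1}(u_l)w_l\Big|\le C\chi'+O_*(\varepsilon)\|w\|_1,\qquad
|w_i|\le\frac{C\chi'}{\sqrt p}+O_*(p^{-1/2})\|w\|_2 .
\tag{A.11}
$$

*Step 3: local averages of $w$ are small.* Put $\ell=K^{-1/5}$. For each $j>k$ choose an interval of length $\ell$ inside $[q_-+\ell,\,q_+-\ell]$, all of whose points are within $2\ell$ of $q_j$. Let $\psi_j$ be the tent function of height one on this interval, and set
$$
\bar w_j=\sum_{l>k}\psi_j(q_l)w_l\Big/\sum_{l>k}\psi_j(q_l).
$$
By (A.4) the denominator is at least $p\ell^{3/2}/C$.

The function $\psi_j(\sqrt x)/(2\sqrt x)$ is bounded by $1/\ell$ and has Lipschitz constant at most $C\ell^{-3}$. By Jackson's theorem it is within $C\ell^{-3}/K$ of a polynomial of degree less than $K$ on $[q_-^2,q_+^2]$. The functions $U_{n-1}((x-gt)/(2t))$ are orthonormal for a probability measure on this interval, so the coefficients of the polynomial in this basis are at most $C/\ell$. Using (A.11), $\|w\|_1\le\sqrt p\,\|w\|_2$ and $\ell^{-9/2}/K=K^{-1/10}$, we get
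$$
|\bar w_j|\le O_*(\chi'/p)+CK^{-1/10}\|w\|_2/\sqrt p .
\tag{A.12}
$$

*Step 4: fast contraction.* If $l\ne j$ and $\psi_j(q_l)>0$, then $|d_j-d_l|$ and $|d_j'-d_l'|$ are at most $3\ell$. Hence $a^-_{jl}\ge1/(9\ell^2)$. Jensen's inequality and (A.10) give
$$
\sum_{j>k}(w_j-\bar w_j)^2\le\frac{C\ell^{1/2}}p\sum_{j<l}a^-_{jl}(w_j-w_l)^2\le-CK^{-1/10}\frac{\mathrm d}{\mathrm dt}\|w\|_2^2 .
$$
Combine this with (A.12) and the second bound in (A.11), and absorb the small multiples of $\|w\|_2^2$. The result is
$$
\|w\|_2^2\le-CK^{-1/10}\frac{\mathrm d}{\mathrm dt}\|w\|_2^2+O_*(\chi'^2/p).
$$
Since $\tau K^{1/10}=K^{1/20}$, Gronwall's inequality yields
$$
\|w(t_1+\tau)\|_2^2\le p\exp(-K^{1/20}/C)+O_*(\chi'^2/p).
$$

*Step 5: total variation.* For the remaining time $\tau$ we use the matrix description of $\mathsf P_\tau$. The two Gaussian matrices have means at distance $\|w(t_1+\tau)\|_2$, and their entries have variance $\tau/s$. The total variation in the lemma is therefore at most
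$$
\mathbb E\min\big\{1,\sqrt{s/\tau}\,\|w(t_1+\tau)\|_2\big\},
$$
which has the stated size. ∎

### A.6 Lemma 5 and Proof

For $\rho>0$ put $\|m\|_\rho=\sum_{n\le K}|m_n|\rho^{-n}$. The moment–cumulant relation is a triangular polynomial bijection of $\mathbb R^K$.

**Lemma 5.** *Let $c,c'$ be the cumulant vectors corresponding to $m,m'\in\mathbb R^K$. Suppose that both $m,m'$, or both $c,c'$, have norm at most $p\varepsilon/2$. Then all four vectors have norm at most $p\varepsilon$, and*
$$
\|(c-c')-(m-m')\|_\rho\le CK\varepsilon\min\{\|m-m'\|_\rho,\|c-c'\|_\rho\}.
$$
*The same holds with $L$ in place of $K$.*

*Proof.* Regard the vectors as series in $1/v$ modulo $v^{-K-1}$. On this algebra the norm is submultiplicative. The defining relation reads $c=m+\Psi(m,c)$, where
$$
\Psi(m,c)=\sum_nm_nv^{-n}\big(\Pi(c)^{-n}-1\big).
$$
On the ball of radius $p\varepsilon$, the series $\Pi(c)^{-n}-1$ has norm at most $CK\varepsilon$ and is Lipschitz in $c$ with constant $CK/p$. So $\Psi$ is $CK\varepsilon$-Lipschitz in each argument there. By the contraction principle, the equation can be solved inside this ball for either vector in terms of the other. Subtracting the two equations gives the inequality. ∎

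### A.7 Proof of Theorem 4.1

*A smoothing step.* Suppose that a statistic equals a product Gaussian vector of dimension at most $2K$, up to negligible standardized errors. Suppose also that the standard deviations can be estimated with negligible relative error. Add to each coordinate independent normal noise, with $1/K$ times the estimated standard deviation.

Apply (G4) conditionally on everything except the added noise. The result is at negligible total variation distance from the Gaussian law with its variances multiplied by $1+K^{-2}$. By (G4) again, it is within $C/K$ of the Gaussian law itself.

*From $d$ to (4.1).* Apply Lemma 3 with $\rho=T$. We have $c_1(\theta)=O(p^{1-\delta})$ and $v_i(\theta)=\theta_i+O(p^{-\delta})$. Hence $c_1[d]/s$ and $v_i[d]$ estimate $T$ and $\theta_i$ with error $O(p^{-\delta})$, outside an event of negligible probability. Plugging them in gives an estimate $\hat b_n$ of $b_n(T)$ with error $O_*(\varepsilon T^n)$. It also gives the standard deviations in (4.1) with negligible relative error. Now apply the smoothing step to $(v_i[d])_{i\le k}$ and $(c_n[d]-\hat b_n)_{n\le L}$.

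*From (4.1) to $d$.* Given $(X,y)$, put $\hat t=y_1/s-2\tau$. Define $\hat b_n$ and $\hat q$ by substituting $(\hat t,X_i)$ for $(t,\theta_i)$ in $b_n(t)$ and $q(t)$. With fresh standard normal variables $\xi_{L+1},\dots,\xi_K$, set
$$
y_n^*=\begin{cases}y_n-2s\tau1_{\{n=1\}}+\hat b_n,&n\le L,\\ \hat b_n+\hat t^{\,n}\sqrt{2n}\,\xi_n,&L<n\le K.\end{cases}
$$
Among $d'\in\mathcal W$ with $\|d'-\hat q\|_\infty<2\varepsilon$, choose one that minimizes
$$
\max\Big\{\max_{n\le K}\hat t^{-n}\big|c_n[d']-y_n^*\big|,\ \max_{i\le k}\sqrt s\,\big|v_i[d']-X_i\big|\Big\}
\tag{A.13}
$$
to within $\varepsilon$. Taking the first such point in a fixed countable dense set makes the choice measurable. Output a draw from $\mathsf P_{2\tau}(d',\cdot)$. If any step is undefined, output a fixed point. This randomization does not involve the parameter.

To analyze it, first replace $T$ by $t_1$ in the standard deviations of (4.1). By (G4) this changes the law of the input by at most $C\tau L^{3/2}\le CK^{-1/40}$. Then generate the modified input and the fresh variables from the $(\xi,\zeta)$ of Lemma 3, with $\rho=t_1$. This couples them with the true configuration $d(t_1)$.

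Outside an event of negligible probability, $\hat t-t_1$ and $X_i-\theta_i$ are $O(p^{-\delta})$. By Lemma 1, $d(t_1)$ is then a competitor in (A.13).

Lemma 5 with $\rho=(1-p^{-\eta}/2)\,t_1$ gives $|c_n(\theta)|\le p\rho^n$ for $n\le K$. Hence $t_1^{-n}c_n(\theta)$ is negligible for $L<n\le K$. By Lemma 3, the value of (A.13) at $d(t_1)$ is therefore negligible, and so is its value at $d'$.

It follows that $d(t_1)$ and $d'$ satisfy the hypotheses of Lemma 4 with negligible $\chi$. A draw from $\mathsf P_{2\tau}(d(t_1),\cdot)$ has exactly the law of the data. The total error is thus $O(K^{-1/40})=O(p^{-\eta})$. ∎

### A.8 Proof of Theorem 2.1

By Theorem 4.1 it suffices to compare (2.1) with (4.1) at $\sigma=1$. Condition (C3) gives $\sum_{n>L}m_n(\theta)^2\le p^{2+\eta}e^{-2p^\eta}$. So the coordinates of (2.1) beyond $L$ may be discarded, or simulated as pure noise.

On the first $L$ coordinates, apply the moment–cumulant bijection or its inverse, according to the direction. Outside an event of negligible probability, the noise vector has norm $O_*(1)$. By Lemma 5 with $\rho=1$, the map changes the mean from $m(\theta)$ to $c(\theta)$, or back, and changes the noise negligibly.

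In either direction we now have moment estimates $\hat m_n=m_n(\theta)+O_*(1)$ for $n\le L$. Let
$$
\hat V(z)=z\Big/\Pi\Big(\sum_{n\le L}\hat m_nz^{-n}\Big).
$$
On $[1+1/(2A),2A]$ we have $\hat V'=1+O(\varepsilon)$, and $\hat V(\theta_i)=v_i(\theta)+O_*(1/p)$. Applying $\hat V$ or its inverse to $X_i$ therefore changes its mean from $\theta_i$ to $v_i(\theta)$, or back, with negligible standardized error. The smoothing step of Section A.7 completes both directions. ∎

### A.9 Proof of Theorem 3.1

(a) Choose $f$ with $r\sup_I|\varphi-f|+\|f\|\le2\omega_r(\varphi)$. In (2.1), the estimator $\sum_nf_ny_n$ is Gaussian, with standard deviation $\|f\|$ and bias at most $r\sup_I|\varphi-f|$. Theorem 2.1 transfers it to the matrix model.

(b) We use the duality between approximation and two-point testing, as in Donoho (1994). For a signed measure $\nu$ on $I$ put
$$
\|\nu\|_*^2=\sum_{n\ge1}\frac1{2n}\Big(\int x^n\,\mathrm d\nu\Big)^2 .
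$$
The functional $\omega_r$ is a seminorm on the continuous functions on $I$. By the Hahn–Banach theorem there is $\nu$ with
$$
\int\varphi\,\mathrm d\nu=\omega_r(\varphi),\qquad |\nu|(I)\le r,\qquad \|\nu\|_*\le1 .
$$

The total mass is unbounded on the unit ball of $\|\cdot\|_*$, since otherwise some $f$ of finite norm would equal one on $I$. So there is a fixed $\nu_0$ with $\nu_0(I)=1$ and $\|\nu_0\|_*\le1/10$. Choose $|h|\le1/2$ such that $\nu'=\nu/4-h\nu_0$ has integer mass.

To the positive and negative parts of $\nu'$ add the same uniform measure on $I$. Choose its mass in $[r/8,r/8+1]$ so that both totals are integers. For large $r$ these totals are at most $r$.

Cut each of the two measures into consecutive pieces of unit mass, and replace each piece by an atom at its barycenter. The pieces have diameters at most $8/r$, and the diameters sum to at most one. By Taylor's theorem, the first moment is unchanged and the $n$th moment changes by at most $4n^2\theta_+^{n-2}/r$. The integral of $\varphi$ changes by at most the total variation of $\varphi$.

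Together with common strong signals, the atoms define two spectra in $\mathcal B_r$. For this pair $D\le0.3+O(1/r)$, while the values of $F$ differ by at least $\omega_r(\varphi)/4-C$. By Corollary 2.2, the two laws of $d$ are within total variation $1/3$. The same holds for $Y$ under Haar singular vectors, by Section 2.1. Any test between the two spectra has error probabilities summing to at least $2/3$, which proves (b). ∎
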